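# Anonymous Market Mechanisms with Finite-Memory Agents

Claude

*Autonomous unpublished manuscript*

**Abstract. The paper studies the allocation of divisible goods with capacity constraints to non-price-taking agents with arbitrary concave utilities. There is no auctioneer, and each agent best responds to a weighted average of the others' last $N$ messages. Up to a boundary case, a single polynomial decides whether some anonymous mechanism converges stably to an optimal allocation. For a good shared by $m\ge5$ agents, the least possible $N$ is exactly $\lfloor\log_2 m\rfloor+1$, however large the messages are. If the same weights must serve all markets with at most $m$ agents, the least $N$ is of order $\sqrt m$.**

## I. Introduction

### A. Motivation and Challenges

A market network has to divide goods of limited capacity among agents whose utilities are private. Mechanisms with efficient equilibria have long been known [2]. However, an agent who does not know the others' utilities cannot compute an equilibrium. He can only react to the messages he has heard, and the designer must make sure that these reactions settle down.

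Kakhbod [1] posed this problem in a demanding form. The agents are not price takers, their utilities are general concave functions, there is no auctioneer, and nobody needs to know who else requests a given good. Apart from a special rule for goods with three agents, his mechanism treats all the agents of a good alike. It also has a long memory. Each agent pays a weighted average of all the prices the others have ever bid, although he responds only to their latest quantity requests. This suggests a question that does not seem to have been asked: *if a market treats its agents alike, which past messages must be averaged, and over how many time slots?*

Two lines of earlier work bear on this question. The first concerns the design of stable mechanisms. Jordan [3] proved an impossibility theorem for general exchange economies. For quasilinear economies, Healy and Mathevet [4] constructed mechanisms with contractive best responses and showed that one-dimensional messages cannot achieve this. Sinha and Anastasopoulos [5] obtained contractive mechanisms on communication networks. The mechanisms of [4], [5] need no averaging, but they are tuned to known bounds on the curvature of the utilities, and their messages refer to particular other agents. More recently, payment rules have been designed through linear matrix inequalities [6].

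The second line concerns the stability of a given game or map. Theocharis [7] found that best response is unstable in a linear Cournot market with more than three firms. Muench and Walker [8] found a related difficulty for the Groves–Ledyard mechanism in large populations. Best response to an average of recent messages was proposed by Healy [9] as a description of laboratory behavior. The eigenvalues that a plain moving average stabilizes are studied in [10], [11], and optimal weights for an interval of eigenvalues are given in [12].

In this paper we fix the averaging rule and let the mechanism vary. We show that every stable and efficient anonymous mechanism for $m$ agents has a best-response eigenvalue that tends to $-(m-1)$ as the utilities become linear. We then show that this eigenvalue is the only obstruction to convergence.

### B. Contribution of the paper

Suppose that a request sent $k$ slots ago has weight $a_k$, and put
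$$P_m(\zeta)=1+(m-1)\sum_{k=1}^N a_k\zeta^k .$$
The paper establishes the following.

1. *A necessary condition.* If $P_m$ has a zero in the open unit disc, no anonymous mechanism for $m$ agents converges stably for all concave utilities. This holds for any taxes, any finite message dimension, and any averaging of prices.
2. *A matching mechanism.* If $a_1>0$ and $P_m$ has no zero in the closed unit disc, an explicit mechanism converges from every initial history for all concave utilities. It uses one quantity and one price per agent and good, and it needs no curvature bounds. It can be made budget balanced at every message, with an arbitrarily small loss of individual rationality. Alternatively, it can be made individually rational and free of deficits.
3. *The length of the memory.* The least $N$ is $\lfloor\log_2m\rfloor+1$ for $m\ne4$. It is $\Theta(\sqrt m)$ if the weights must serve all sizes up to $m$, and it is $m-1$ or $m$ for a plain average.

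We know of no earlier result that determines the averaging rules under which an anonymous mechanism can be made to converge.

### C. Organization of the paper

Section II gives the model and the objectives. Section III describes the mechanism, and Section IV states its properties. Section V states the limits that apply to all anonymous mechanisms, and Section VI concludes. The proofs are in the Appendix.

## II. Model and Objectives

### A. General Model

We follow the model of [1]. There are finite sets $\mathcal A$ of agents and $\mathcal L$ of goods. Good $l$ has capacity $c_l>0$ and may be requested by the agents in $\mathcal A_l$, where $m_l=|\mathcal A_l|\ge3$. Let $\mathcal L_i=\{l:i\in\mathcal A_l\}$.

The utility $U_i$ is continuous, concave and nondecreasing on $\mathbb R_+^{\mathcal L_i}$, with $U_i(0)=0$. It equals $-\infty$ outside this orthant. Monotonicity expresses free disposal, and differentiability is not assumed. An agent who receives $x_i$ and pays the tax $t_i$ has payoff $U_i(x_i)-t_i$. The centralized problem is
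$$\textbf{Max1}:\qquad \text{maximize }\sum_iU_i(x_i)\quad\text{subject to}\quad\sum_{i\in\mathcal A_l}x_{i,l}\le c_l\quad\forall l .$$

A pair $(x^*,\lambda)$ is *competitive* if $x^*$ exhausts every capacity and $(\lambda_l)_{l\in\mathcal L_i}$ lies in the superdifferential $\partial U_i(x_i^*)$ for every $i$. In that case $\lambda\ge0$ and $x^*$ solves **Max1**. Competitive pairs exist: take an optimal allocation that exhausts the capacities, and a supergradient at $c$ of the optimal value as a function of the capacities.

### B. The decentralized problem and the Objective

Each utility is private, messages are broadcast, and no agent has a special role.

**Definition 1 (Stationary profile).** A message profile is *stationary* if every agent's payoff is finite and no agent can raise it by changing his own message.

**Definition 2 (Anonymous mechanism).** An anonymous mechanism runs one market for each good $l$. Each agent $i\in\mathcal A_l$ sends a message $s_{i,l}=(q_{i,l},p_{i,l})\in\mathcal Q_l\times\mathcal P_l$, where $\mathcal Q_l$ and $\mathcal P_l$ are convex sets of any finite dimensions. He receives $X_l(s_{i,l};s_{-i,l})$ and pays $T_l(s_{i,l};s_{-i,l})$. The functions $X_l,T_l$ do not depend on $i$ and are symmetric in the other agents' messages. We call $q_{i,l}$ the *request* and $p_{i,l}$ the *bid*. The bids in a market must agree at every stationary profile.

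The last requirement excludes no mechanism, since the whole message may be declared a request. Its purpose is to let prices be averaged differently from quantities, as in [1].

Let $a=(a_1,\dots,a_N)$ and $b=(b_1,\dots,b_{N'})$ be probability vectors. The messages of the slots $n<0$ form the initial history. In each slot $n\ge0$, every agent sends a best response to the forecasts
$$\Big(\sum_ka_kq_j^{(n-k)},\ \sum_kb_kp_j^{(n-k)}\Big) \tag{1}$$
of the other agents $j$. We write $A(\zeta)=\sum_ka_k\zeta^k$ and $B(\zeta)=\sum_kb_k\zeta^k$, so that $P_m=1+(m-1)A$.

A utility profile is *smooth* if **Max1** has a solution with positive entries near which every $U_i$ is $C^2$ with a negative definite Hessian. This solution is then unique.

**Definition 3 (Stability).** A stationary profile $s^*$ of a smooth utility profile is *stable* if the following hold.

- (i) It is interior to the message space, the outcome functions are $C^2$ near it, and each agent's payoff has a negative definite Hessian in his own message there.
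- (ii) If the others' messages are moved slightly and a small linear function is added to $U_i$, agent $i$ has a unique best response. It tends to $s_i^*$ as the perturbations vanish.
- (iii) There are $C$ and $\omega<1$ such that $\|s^{(n)}-s^*\|\le C\omega^n\Delta$ whenever the initial history is within a sufficiently small distance $\Delta$ of $s^*$.

Thus best responses are differentiable near $s^*$, and small disturbances die out geometrically. The properties sought are:

- **(P1)** Payoffs are nonnegative at every stationary profile.
- **(P2)** The taxes sum to zero at every message profile.
- **(P3)** For all utilities and initial histories, best responses with finite payoff exist in every slot. Every resulting sequence converges to a stationary profile whose allocation solves **Max1**.
- **(P4)** Every stationary profile of every smooth utility profile is stable.

**Remark 1.** Properties (P1)–(P3) are the objectives of [1]. Here the mechanism is a fixed game, and the past enters only through (1). The process of [1] has time-varying taxes and a growing memory, so it lies outside this class. We do not use its convergence theorem.

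## III. An anonymous mechanism for divisible goods

### A. The components of the mechanism

The parameters are $\varepsilon\in(0,1)$, $\rho>0$ and $\chi\in\{0,1\}$. We describe one market, drop the index $l$, and put $M=m-1$ and $\nu=1/\varepsilon-M/m>0$.

**Message space.** Agent $i$ sends $(q_i,p_i)\in\mathbb R^2$.

**Outcome function.** Let
$$z_i=c-\sum_{j\ne i}q_j,\qquad w_i=\frac1M\sum_{j\ne i}p_j,\qquad E=\sum_jq_j-c,\qquad \tilde q_j=q_j-\frac cm .$$
The allocation and the tax are
$$x_i=q_i-\frac Em+\frac\nu\rho(p_i-w_i), \tag{2}$$
$$t_i=w_i\Big(x_i-\frac cm\Big)+\frac1{2\varepsilon}\Big[\frac{\rho M}{m}E^2+\frac\nu\rho(p_i-w_i)^2\Big]-\phi_i-\chi\psi_i . \tag{3}$$
To define the rebates, let $C_{-i}(p,q)$ be the average of $\frac12(p_j-p_k)(q_j-q_k)$ over the pairs of distinct agents $j,k\ne i$. Then
$$\phi_i=\frac{\nu}{\rho M}\Big(\frac m{2\varepsilon}-1\Big)C_{-i}(p,p)-\frac1mC_{-i}(p,q),$$
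$$\psi_i=\frac{\rho M}{2\varepsilon}\Big[\frac1{m-1}\sum_{j\ne i}\tilde q_j^2+\frac1{m-2}\sum_{j\ne i}\sum_{k\ne i,j}\tilde q_j\tilde q_k\Big].$$
Neither rebate depends on agent $i$'s message.

### B. The dynamic of the mechanism

In each slot, agent $i$ computes the vectors $z_i,w_i\in\mathbb R^{\mathcal L_i}$ from the forecasts (1) and responds as follows.

**Lemma 1.** *Let $\hat x_i$ be the unique maximizer of $U_i(x)-w_i\cdot x-\frac\rho2\|x-z_i\|^2$, and let $r_i=\hat x_i-z_i$. The unique best response of agent $i$ is*
$$q_i=z_i+\varepsilon r_i,\qquad p_i=w_i+\varepsilon\rho r_i . \tag{4}$$
*Moreover, $\mu_i:=w_i+\rho r_i$ belongs to $\partial U_i(\hat x_i)$.*

### C. Interpretation of the mechanism

The tax (3) has three components.

- The first charges the agent for his trade away from the equal split, at a price set by the others, as in [1], [2].
- The second penalizes requests that fail to clear the market and bids that differ from the others' bids.
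- The third returns the revenue. Rebates built from the others' sample moments go back to Groves and Ledyard [13].

By (4), each agent asks for nearly what he expects the others to leave. Summing over the agents gives
$$E^{(n)}=-(m-1)\sum_ka_kE^{(n-k)}+\varepsilon\sum_ir_i^{(n)} .$$
All the agents correct the same imbalance at once, and $P_m$ decides whether this overcorrection dies out. If it does, the remaining slow motion is close to a relaxed Douglas–Rachford iteration [14] for **Max1**. The proof controls the difference by a passivity argument of the kind used in [15].

## IV. Properties of the mechanism

We first identify the stationary profiles, then treat the budget and participation, and finally state convergence.

**Lemma 2.** *A profile is stationary if and only if $q=x^*$ and $p_{i,l}=\lambda_l$ for all $i,l$, for some competitive pair $(x^*,\lambda)$. Its allocation is then $x^*$.*

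Let $\bar c_i=(c_l/m_l)_{l\in\mathcal L_i}$ be agent $i$'s equal share, and let $\delta=\frac\rho{2\varepsilon}\sum_lc_l^2$.

**Theorem 3.** *At every message profile, the allocations in market $l$ sum to $c_l$ and the taxes sum to $(1-\chi)\rho(m_l-1)E_l^2/(2\varepsilon)$. At every stationary profile, agent $i$'s payoff is at least*
$$\max\{U_i(\bar c_i),\ \lambda\cdot\bar c_i\}-\chi\delta .$$

With $\chi=1$, property (P2) holds and (P1) holds up to $\delta$, which is as small as we like for small $\rho$. With $\chi=0$, property (P1) holds, there is never a deficit, and the budget balances at stationary profiles.

**Theorem 4.** *Suppose that $a_1,b_1>0$ and that no $P_{m_l}$ has a zero in the closed unit disc. There is $\varepsilon_0>0$, depending only on $a$, $b$ and the sizes $m_l$, such that the mechanism satisfies (P3) and (P4) for all $\varepsilon\le\varepsilon_0$, all $\rho$ and both values of $\chi$.*

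**Remark 2.** Suppose that no good is requested by all agents. Take $\chi=0$ and pay the surplus of market $l$ to the agents outside $\mathcal A_l$, as in [1, Remark 2]. They cannot affect this payment, and it vanishes at stationary profiles. Under the hypotheses of Theorem 4, properties (P1)–(P4) then all hold exactly.

## V. Limits of anonymous mechanisms

The next theorem shows that no other mechanism can do with an essentially weaker condition on $P_m$.

**Theorem 5.** *Suppose that an anonymous mechanism satisfies (P3) and (P4) for the weights $a,b$. Then no $P_{m_l}$ has a zero in the open unit disc, or a zero of multiplicity at least three on the unit circle.*

Neither (P1) nor (P2) is assumed, and $b$ does not appear in the conclusion. If the agents respond to the latest requests only, then $P_m$ vanishes at $-1/(m-1)$, and no averaging of prices can help. By Theorem 4, prices need no averaging once the requests are suitably averaged.

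Call $a$ *admissible for size $m$* if, for some $b$, some anonymous mechanism for one good and $m$ agents satisfies (P3) and (P4).

**Theorem 6.** *Let $m\ge3$.*

1. *If $m\ne4$, the least length $N$ of weights admissible for size $m$ is $\lfloor\log_2m\rfloor+1$.*
2. *The least length of weights admissible for all the sizes $3,\dots,m$ lies between $c_0\sqrt m$ and $\frac\pi2\sqrt m$, where $c_0>0$ is an absolute constant.*
3. *The uniform weights $a_k=1/N$ are admissible for size $m$ if $N\ge m$, and are not admissible if $N\le m-2$.*

For example, a market of 1000 agents needs 10 slots. A window of 49 slots serves all markets of at most 1000 agents, whereas a plain average needs at least 999.

The last theorem shows that the loss $\chi\delta$ cannot be removed from the equal-share guarantee in Theorem 3.

**Theorem 7.** *Consider one good and an anonymous mechanism that satisfies (P2)–(P4) for some weights, and whose allocations always sum to $c$. Then for some utility profile there is a stationary profile at which some agent's payoff is below $U_i(c/m)$.*

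**Remark 3.** The need for memory comes from anonymity. If messages may refer to agents by name, each agent can carry a record of the others' recent messages. Quadratic penalties make him copy the latest message of each agent $j$, and copy the older messages of $j$ from a designated third agent. His outcome is computed from the averages (1), read from the others' messages and records. Best response to the last slot then reproduces the dynamic of Section III after finitely many slots.

## VI. Conclusion

Up to a boundary case, the polynomial $1+(m-1)A(\zeta)$ decides whether an anonymous market can be made to converge stably for all concave utilities. It is the requests that must be averaged. About $\log_2m$ slots are necessary and sufficient when the weights can be matched to the size of the market, and order $\sqrt m$ when they cannot.

We have not settled the case of simple or double zeros on the unit circle. For this reason the least $N$ for $m=4$ is known only to be 2 or 3. We also do not know whether (P1)–(P4) can all hold exactly when some good is requested by every agent. Finally, the allocations (2) can have negative entries away from stationary profiles, and we give no bound on the global speed of convergence.

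## References

[1] A. Kakhbod, "Market mechanisms with non-price-taking agents," arXiv:1108.2728, 2011.

[2] L. Hurwicz, "Outcome functions yielding Walrasian and Lindahl allocations at Nash equilibrium points," *Review of Economic Studies*, vol. 46, pp. 217–225, 1979.

[3] J. S. Jordan, "Instability in the implementation of Walrasian allocations," *Journal of Economic Theory*, vol. 39, pp. 301–328, 1986.

[4] P. J. Healy and L. Mathevet, "Designing stable mechanisms for economic environments," *Theoretical Economics*, vol. 7, pp. 609–661, 2012.

[5] A. Sinha and A. Anastasopoulos, "Distributed mechanism design with learning guarantees," arXiv:1703.05641, 2017.

[6] S. Garjani, M. Shokri, and H. Kebriaei, "A systematic approach to mechanism design with stochastic dynamic stability," arXiv:2608.29130, 2026.

[7] R. D. Theocharis, "On the stability of the Cournot solution on the oligopoly problem," *Review of Economic Studies*, vol. 27, pp. 133–134, 1960.

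[8] T. Muench and M. Walker, "Are Groves–Ledyard equilibria attainable?" *Review of Economic Studies*, vol. 50, pp. 393–396, 1983.

[9] P. J. Healy, "Learning dynamics for mechanism design: An experimental comparison of public goods mechanisms," *Journal of Economic Theory*, vol. 129, pp. 114–149, 2006.

[10] D. Dmitrishin, P. Hagelstein, A. Khamitova, and A. Stokolos, "On the stability of cycles by delayed feedback control," arXiv:1501.04573, 2015.

[11] J. Epperlein and F. Wirth, "Moving-average iteration of linear maps," arXiv:2609.21442, 2026.

[12] D. Dmitrishin, P. Hagelstein, A. Khamitova, A. Korenovskyi, and A. Stokolos, "Fejér polynomials and control of nonlinear discrete systems," arXiv:1804.04537, 2018.

[13] T. Groves and J. Ledyard, "Optimal allocation of public goods: A solution to the 'free rider' problem," *Econometrica*, vol. 45, pp. 783–809, 1977.

[14] J. Eckstein and D. P. Bertsekas, "On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Mathematical Programming*, vol. 55, pp. 293–318, 1992.

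[15] G. Zames, "On the input-output stability of time-varying nonlinear feedback systems, Part I," *IEEE Transactions on Automatic Control*, vol. 11, pp. 228–238, 1966.

[16] W. K. Hayman, "Some applications of the transfinite diameter to the theory of functions," *Journal d'Analyse Mathématique*, vol. 1, pp. 155–179, 1951.

[17] J. B. Conway, *Functions of One Complex Variable I*, 2nd ed. Springer, 1978.

## Appendix

### Proof of Lemma 1

In each market put $u=q_i-z_i$, which equals $E$, and $v=(p_i-w_i)/\rho$. Then $x_i-z_i=\frac Mmu+\nu v$, and the penalty in (3) equals $\frac\rho{2\varepsilon}\big(\frac Mmu^2+\nu v^2\big)$.

Since $\frac Mm+\nu=1/\varepsilon$, the penalty for a given $x_i$ is uniquely minimized at $u=v=\varepsilon(x_i-z_i)$. Its minimum is $\frac\rho2(x_i-z_i)^2$. The agent therefore chooses $x_i=\hat x_i$, which gives (4). The optimality condition for $\hat x_i$ is $\mu_i\in\partial U_i(\hat x_i)$. ∎

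### Proof of Lemma 2

At a stationary profile, (4) gives $E=\varepsilon r_i$ and $p_i-w_i=\rho E$ in each market. Since $\sum_i(p_i-w_i)=0$, we get $E=0$ and $r=0$. Hence the bids agree, $x=q=\hat x$, and $p_i=\mu_i\in\partial U_i(x_i)$.

Conversely, at the profile given by a competitive pair we have $z_i=x_i^*$ and $w_i\in\partial U_i(z_i)$. Thus $r_i=0$ and (4) holds. ∎

### Proof of Theorem 3

Fix a market, and let $\bar p,\bar q$ be the means over its agents. Then
$$w_i=\bar p-\frac{p_i-\bar p}M,\qquad p_i-w_i=\frac mM(p_i-\bar p),\qquad x_i-\frac cm=q_i-\bar q+\frac{\nu m}{\rho M}(p_i-\bar p).$$
In particular $\sum_ix_i=c$.

Let $C(p,q)=\frac1M\sum_i(p_i-\bar p)(q_i-\bar q)$. This is the average of $\frac12(p_j-p_k)(q_j-q_k)$ over all pairs, so $\sum_iC_{-i}=mC$. We have
$$\sum_iw_i\Big(x_i-\frac cm\Big)=-C(p,q)-\frac{\nu m}{\rho M}C(p,p),\qquad \frac\nu{2\varepsilon\rho}\sum_i(p_i-w_i)^2=\frac{\nu m^2}{2\varepsilon\rho M}C(p,p).$$
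These two sums add up to $\sum_i\phi_i$. Expanding $E^2=(\sum_j\tilde q_j)^2$ gives $\sum_i\psi_i=\rho ME^2/(2\varepsilon)$. The formula for the total tax follows.

At a stationary profile the penalties and $\phi_i$ vanish. Put $Q=\sum_j\tilde q_j^2\le c^2$. Since $\sum_j\tilde q_j=0$,
$$\psi_i=\frac\rho{2\varepsilon}\cdot\frac{m\tilde q_i^2-Q}{m-2}.$$
The Cauchy–Schwarz inequality gives $m\tilde q_i^2\le(m-1)Q$, so $|\psi_i|\le\rho c^2/(2\varepsilon)$. The payoff is therefore at least $U_i(x_i^*)-\lambda\cdot(x_i^*-\bar c_i)-\chi\delta$. Finally, $x_i^*$ maximizes $U_i(x)-\lambda\cdot x$, and comparison with $x=\bar c_i$ and $x=0$ gives the bound. ∎

### Proof of Theorem 4

Dividing utilities and bids by $\rho$, we may assume $\rho=1$. By Lemma 1,
$$\hat x=q+(1-\varepsilon)r,\qquad \mu=p+(1-\varepsilon)r. \tag{5}$$

*Step 1: decomposition into channels.* Let $\zeta$ act on sequences as the delay by one slot. In each market, (4) reads
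$$\tilde q_i=-\sum_{j\ne i}A\tilde q_j+\varepsilon r_i,\qquad p_i=\frac1M\sum_{j\ne i}Bp_j+\varepsilon r_i .$$
Choose an orthonormal basis of $\mathbb R^{\mathcal A_l}$ whose first vector is constant, and call each coordinate a *channel*. In every channel,
$$(1-S)\sigma=\varepsilon r,\qquad(1+F)f=\varepsilon r. \tag{6}$$
Here $(\sigma,f,S,F)=(p,\tilde q,B,MA)$ in the first channel, and $(\sigma,f,S,F)=(\tilde q,p,A,B/M)$ in the others.

The polynomial $1+F$ has no zero in the closed unit disc, either by hypothesis or because $M\ge2$. Since $a_1,b_1>0$, the only zero of $1-S$ in the closed disc is a simple zero at $1$.

Put $v=\sigma+(1-\varepsilon)r$ and $e=f+(1-\varepsilon)r$. By (5), these are the channel's coordinates of $\mu$ and of $\hat x-c/m$, in some order. A pair $(\hat x,\mu)$ with $\mu_i\in\partial U_i(\hat x_i)$ for all $i$ is competitive exactly when $e=0$ in all channels.

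Let $v^*$ denote the $v$-coordinates of any competitive pair. Monotonicity of the superdifferentials gives
$$\sum_{\text{channels}}e^{(n)}\big(v^{(n)}-v^*\big)=\sum_i\big(\hat x_i^{(n)}-x_i^*\big)\cdot\big(\mu_i^{(n)}-\lambda\big)\le0, \tag{7}$$
where the first sum runs over the channels of all markets.

*Step 2: the map from $e$ to $v$.* Let $\mathcal H$ be the set of rational functions with no pole in the closed unit disc. In each channel define
$$R=\frac{1+F}{1+(1-\varepsilon)F},\qquad Y=\frac{(1-\zeta)S}{1-S},\qquad G=R\Big(1+\frac{\varepsilon Y}{1-\zeta}\Big).$$
Then $Y\in\mathcal H$ and $Y(1)=1/S'(1)>0$. As $\varepsilon\to0$, $R\to1$ uniformly on a disc of radius greater than one. With $g=\varepsilon R(1)Y(1)>0$ we can write
$$G=\frac g2\,\frac{1+\zeta}{1-\zeta}+G_0,\qquad G_0=R+\varepsilon\,\frac{RY-\frac12R(1)Y(1)(1+\zeta)}{1-\zeta}.$$
The last quotient has a removable singularity at $1$. By the maximum principle on a slightly larger disc, it stays bounded as $\varepsilon\to0$. Choose $\varepsilon_0<1$ so that, for $\varepsilon\le\varepsilon_0$ and in every channel,
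$$R,G_0\in\mathcal H\quad\text{and}\quad|G_0-1|\le\tfrac12\ \text{ on the closed unit disc}. \tag{8}$$

Identify a sequence indexed by $n\ge0$ with its formal generating series. Then the equations (6) hold up to polynomials determined by the initial history. Eliminating $f$ and $\sigma$ gives
$$r=Re+\eta_1,\qquad v=Ge+\frac{y_0}{1-\zeta}+\eta,$$
where $y_0\in\mathbb R$ and $\eta_1,\eta\in\mathcal H$ depend on that history.

Define $y^{(-1)}=y_0$, $y^{(n)}=y^{(n-1)}+ge^{(n)}$, and $u=G_0e+\eta$. Then
$$v^{(n)}=\tfrac12\big(y^{(n)}+y^{(n-1)}\big)+u^{(n)}. \tag{9}$$

*Step 3: convergence.* Let $V_n=\sum_{\text{channels}}(y^{(n)}-v^*)^2/(2g)$. From now on, $e$, $u$, $y$ and $\eta$ are vectors indexed by the channels. By (7) and (9),
$$V_n-V_{n-1}\le-\,e^{(n)}\cdot u^{(n)}. \tag{10}$$
Let $\|e\|_T$ be the $\ell^2$ norm of $e$ over the slots $0,\dots,T$. The terms of $G_0e$ in these slots depend only on the terms of $e$ in these slots. Hence (8), (10) and Parseval's identity give
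$$\tfrac12\|e\|_T^2-\|\eta\|_{\ell^2}\|e\|_T\le\sum_{n=0}^Te^{(n)}\cdot u^{(n)}\le V_{-1}.$$
Thus $e\in\ell^2$, and consequently $u,r\in\ell^2$.

The right side of (10) is now absolutely summable, so $V_n$ converges for every competitive pair. In particular $y^{(n)}$ is bounded. By (9), $v^{(n)}-y^{(n)}\to0$.

Take a subsequence along which $y^{(n)}$ converges. Along it $(\hat x,\mu)$ converges. The limit is a competitive pair, because $e^{(n)}\to0$ and the graphs of the $\partial U_i$ are closed. For this pair, $V_n$ tends to zero along the subsequence, and hence along the whole sequence. So the whole sequence $(\hat x,\mu)$ converges to that pair. Since $r^{(n)}\to0$, equation (5) and Lemma 2 give (P3).

*Step 4: stability.* Let the utility profile be smooth. Conditions (i) and (ii) of Definition 3 follow from (2), (3) and Lemma 1. The linearized dynamic satisfies (5) and (6) together with $\mu=-H\hat x$, where $H$ is positive definite.

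Consider a complex solution proportional to $\zeta^{-n}$, where $0<|\zeta|\le1$. Its amplitudes satisfy
$$\sum_{\text{channels}}\operatorname{Re}(\bar e\,v)=-\langle\hat x,H\hat x\rangle\le0 .$$

If $\zeta\ne1$, then $v=G(\zeta)e$, and $\operatorname{Re}G(\zeta)\ge\frac12$ by (8). So $e=0$ and $r=R(\zeta)e=0$, and (6) gives $\sigma=f=0$.

If $\zeta=1$, then (6) gives $r=f=0$, so $e=0$. The display now gives $\hat x=0$, hence $\mu=0$ and $\sigma=0$.

The linearization therefore has spectral radius less than one, which implies (iii). ∎

### Proof of Theorem 5

For additively separable utilities the markets evolve independently. Giving the other goods smooth utilities, we see that each market satisfies (P3) and (P4) on its own. So consider one good with $m$ agents, put $M=m-1$, and let messages have dimension $d$.

*Step 1: a symmetric stationary profile.* Give every agent the utility $U(x)=x$, and start from a history in which all agents send the same messages. In each slot they face the same problem, so they may choose the same best response. By (P3), the limit is a stationary profile $s^*$ with equal messages and with allocations $c/m$.

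For $0<h\le1/(2c)$, let $U^h$ be the utility with derivative $\max\{1-h(x-c/m),\frac12\}$. The function $U^h(x)-x$ is maximal at $c/m$. Hence $s^*$ remains stationary when every agent has the utility $U^h$. This utility profile is smooth, so $s^*$ is stable for it.

*Step 2: linearization.* Let $\Pi_i=x_i-t_i$. At $s^*$, for $j\ne i$, put
$$\alpha=\nabla_{s_i}x_i,\qquad\beta=\nabla_{s_j}x_i,\qquad D=-\nabla^2_{s_is_i}\Pi_i,\qquad O=\nabla^2_{s_is_j}\Pi_i .$$
By anonymity these do not depend on $i$ and $j$. Stationarity for the linear utility gives $\nabla_{s_i}\Pi_i=0$ and $D\succeq0$.

With the utility $U^h(x)+\tau_ix$, agent $i$'s payoff near $s^*$ is $\Pi_i+\tau_ix_i-\frac h2(x_i-c/m)^2$ plus a constant. His linearized first-order condition is
$$D_h\,\dot s_i=O_h\sum_{j\ne i}\dot s_j+\alpha\tau_i,\qquad D_h=D+h\alpha\alpha^{\top}\succ0,\quad O_h=O-h\alpha\beta^{\top}, \tag{11}$$
where dots denote first-order changes. By (i) and (ii) of Definition 3, his best response is $C^1$, and (11) gives its derivative.

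Let $\Lambda(\zeta)$ be the diagonal matrix equal to $A(\zeta)$ on the request coordinates and to $B(\zeta)$ on the bid coordinates. By (iii), the linearized dynamic has spectral radius less than one. Apply this to perturbations that are equal across agents, and to perturbations that sum to zero. We obtain, for $|\zeta|\le1$,
$$\Phi_h(\zeta):=\det\big(D_h-MO_h\Lambda(\zeta)\big)\ne0,\qquad\det\big(D_h+O_h\Lambda(\zeta)\big)\ne0. \tag{12}$$

*Step 3: consequences of efficiency.* Since $\Lambda(1)=I$, (12) shows that the system (11) is nonsingular. The implicit function theorem gives a $C^1$ family of stationary profiles $s(\tau)$ with $s(0)=s^*$. A stationary profile is a constant trajectory, so by (P3) its allocation is optimal. With $\bar\tau$ the mean of the $\tau_i$, this says
$$x_i(s(\tau))=\frac cm+\frac{\tau_i-\bar\tau}h . \tag{13}$$

First take all $\tau_i$ equal. Then (11) and (13) give $(\alpha+M\beta)^{\top}(D_h-MO_h)^{-1}\alpha=0$. Since $D-MO=D_h-MO_h-h\alpha(\alpha+M\beta)^{\top}$, the formula for the determinant of a rank-one update gives
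$$\det(D-MO)=\Phi_h(1)\ne0. \tag{14}$$

Next take $\sum_i\tau_i=0$. Then $\dot s_i=\xi\tau_i/h$, where $\xi=h(D_h+O_h)^{-1}\alpha$, and (13) gives $(\alpha-\beta)^{\top}\xi=1$. Since $D_h+O_h=D+O+h\alpha(\alpha-\beta)^{\top}$, it follows that
$$(D+O)\xi=0. \tag{15}$$
These two relations show that the same $\xi\ne0$ serves for every $h$. The bids agree at $s(\tau)$, so the bid coordinates of $\xi$ vanish. Hence $\Lambda(\zeta)\xi=A(\zeta)\xi$.

*Step 4: the limit $h\to0$.* The polynomial $\Phi_h$ has degree at most $n_0=d\max\{N,N'\}$ and has no zero in the closed disc. Factoring it gives
$$|\Phi_h(1)|\le2^{n_0}|\Phi_h(0)|=2^{n_0}\det D_h .$$
By (14), the left side is a positive constant. Letting $h\to0$ shows that $D\succ0$. Thus $\Phi_0=\det(D-MO\Lambda)$ is not the zero polynomial.

By (15),
$$\big(D-MO\Lambda(\zeta)\big)\xi=P_m(\zeta)\,D\xi .$$
Computing the determinant in a basis that begins with $\xi$, we see that $P_m$ divides $\Phi_0$. By (12) and Hurwitz's theorem, $\Phi_0$ has no zero in the open disc. Hence neither has $P_m$.

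Finally, suppose that $\Phi_0$ has a zero $\zeta_0$ of multiplicity $j\ge3$ on the unit circle. The matrix defining $\Phi_h$ depends on $h$ through a rank-one term, so $\Phi_h=\Phi_0+h\Psi$ for a fixed polynomial $\Psi$. By (12), $\Psi(\zeta_0)\ne0$. For some $\gamma\ne0$, the polynomial $\Phi_h$ therefore has the zeros
$$\zeta_0+\gamma h^{1/j}e^{2\pi\mathrm ik/j}+o(h^{1/j}),\qquad k=1,\dots,j .$$
Three or more equally spaced directions cannot lie in a closed half-plane. So for small $h$ one of these zeros lies in the open disc, contrary to (12). ∎

### Proof of Theorem 6

We first prove a lemma for the lower bound in part 2. If a whole interval of values were omitted, the bound would follow from [12], but market sizes are integers. The lemma is in the spirit of Hayman's growth estimates for functions that omit a sequence of values [16].

We use the following consequence of Schottky's theorem [17, Ch. XII]. There is an absolute constant $C_1$ such that $|g'(0)|\le C_1$ whenever $g$ is holomorphic in the unit disc, omits $0$ and $1$, and satisfies $|g(0)|\le2$.

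**Lemma 8.** *If $A$ omits the values $-1/2,-1/3,\dots,-1/K$ in the open unit disc, then $A'(1)\ge c_1\sqrt K$ for an absolute constant $c_1>0$.*

*Proof.* Put $t_0=2^{-10}$ and $\kappa=1/(3C_1)$. Since $A'(1)\ge1$, we may assume $K>1/t_0$. Hyperbolic length is measured by $|d\zeta|/(1-|\zeta|^2)$.

Suppose that $s\ge1/K$ and that $\varrho=|A(\zeta)+s|$ lies in $[8s^2,1/32]$. For $v\in[1/K,1/2]$, the number $1/\lfloor1/v\rfloor$ lies in $[v,v+2v^2]$, and its negative is omitted by $A$. Apply this to $v=s$ and to $v=s+2\varrho$. In both cases $2v^2\le4s^2+16\varrho^2\le\varrho$. We obtain omitted values
$$\omega_1\in[-s-\varrho,-s],\qquad\omega_2\in[-s-3\varrho,-s-2\varrho].$$
They satisfy $\varrho\le|\omega_2-\omega_1|\le3\varrho$ and $|A(\zeta)-\omega_1|\le2\varrho$. Apply the quoted bound to $(A-\omega_1)/(\omega_2-\omega_1)$, composed with a disc automorphism that takes $0$ to $\zeta$. This gives
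$$\kappa(1-|\zeta|^2)|A'(\zeta)|\le|A(\zeta)+s| .$$
Consequently, a path along which $|A+s|$ crosses an interval $[\varrho_1,\varrho_2]\subset[8s^2,1/32]$ has hyperbolic length at least $\kappa\log(\varrho_2/\varrho_1)$.

Now let $A(\zeta_1)=t\in[1/K,t_0]$, and consider a path from $\zeta_1$ to a point where $A=-s$, with $s\ge1/K$.

- If $s\le\sqrt t$, then $|A+s|$ crosses $[8s^2,s]$.
- If $s>\sqrt t$, then $|A+t|$ crosses $[2t,\sqrt t/2]$, and we use the preceding bound with $t$ in place of $s$.

In both cases the path has length at least $\ell=\kappa\log\frac1{8\sqrt t}$.

So $A+1/K$ omits $(-\infty,0]$ on the hyperbolic disc of radius $\ell$ about $\zeta_1$, and its square root has positive real part there. A function $g$ with positive real part in the unit disc satisfies $|g'(0)|\le2\operatorname{Re}g(0)$. Since $\tanh\ell\ge1-2(64t)^\kappa$, we get
$$\big(1-2(64t)^\kappa\big)(1-|\zeta_1|^2)\,|A'(\zeta_1)|\le4(t+1/K).$$

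On $[0,1]$ the function $A$ is convex and increases from $0$ to $1$. Let $A(\zeta_0)=t_0$ with $\zeta_0\in(0,1)$. Integrating the last inequality along the real axis gives
$$\log\frac{Kt_0}2-\frac2\kappa\le\int_{1/K}^{t_0}\frac{1-2(64t)^\kappa}{t+1/K}\,dt\le\int_0^{\zeta_0}\frac{4\,d\zeta}{1-\zeta^2}\le2\log\frac2{1-\zeta_0}.$$
Thus $1-\zeta_0\le C_2/\sqrt K$ for an absolute constant $C_2$. Convexity gives $1-t_0\le A'(1)(1-\zeta_0)$, which proves the lemma. ∎

*Part 1.* If $2^N>m$, take
$$a_k=\frac1{m-1}\binom Nk\big(m^{1/N}-1\big)^k .$$
These weights are positive and sum to one. The polynomial $P_m(\zeta)=\big(1+(m^{1/N}-1)\zeta\big)^N$ has no zero in the closed disc, so Theorem 4 applies.

Conversely, let $a$ be admissible for size $m$. By Theorem 5, the zeros $\zeta_j$ of $P_m$ satisfy $|\zeta_j|\ge1$. Hence
$$m=P_m(1)=\prod_j|1-1/\zeta_j|\le2^N .$$
Equality requires an $N$-fold zero at $-1$, which Theorem 5 excludes for $N\ge3$. Therefore $2^N>m$ unless $m=4$.

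*Part 2.* The lower bound follows from Theorem 5, Lemma 8 with $K=m-1$, and the inequality $A'(1)\le N$.

For the upper bound we use the Fejér–Suffridge weights from [12], and include their verification. Let $N=\lfloor\frac\pi2\sqrt m\rfloor$ and $\varphi=\pi/(N+1)$. Then $\sin(\varphi/2)<1/\sqrt m$, so $\tan^2(\varphi/2)<1/(m-1)$.

Put $\gamma_j=\sum_{k=1}^{N-j}\sin k\varphi\,\sin(k+j)\varphi$, with $\gamma_j=0$ for $j\ge N$. The product formulas for sines give $\gamma_1=\gamma_0\cos\varphi$ and
$$\gamma_{k-1}-\gamma_{k+1}=(N+1-k)\sin\varphi\,\sin k\varphi>0,\qquad1\le k\le N .$$
The weights $a_k=(\gamma_{k-1}-\gamma_{k+1})/(\gamma_0+\gamma_1)$ sum to one and satisfy
$$A(-1)=-\tan^2\frac\varphi2,\qquad\operatorname{Im}A(e^{\mathrm i\theta})=\frac{\sin\theta}{\gamma_0+\gamma_1}\Big|\sum_{k=1}^N\sin k\varphi\;e^{\mathrm ik\theta}\Big|^2 .$$
Increase $a_1$ slightly and renormalize. Then $\operatorname{Im}A(e^{\mathrm i\theta})>0$ for $0<\theta<\pi$, and still $A(-1)>-1/(m-1)$.

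It follows that $1+MA$ has no zero on the unit circle for any real $M\in[0,m-1]$. By continuity from $M=0$, it has none inside the circle either. Theorem 4 now applies to every size up to $m$.

*Part 3.* This calculation is known [10]. The zeros of $P_m$ have product of modulus $N/(m-1)$, so Theorem 5 requires $N\ge m-1$. If $N\ge m$, then $\gamma=(m-1)/N<1$, and
$$(1-\zeta)P_m(\zeta)=1-(1-\gamma)\zeta-\gamma\zeta^{N+1}$$
vanishes in the closed disc only at $\zeta=1$. Since $P_m(1)=m$, Theorem 4 applies. ∎

### Proof of Theorem 7

Suppose that every agent gets at least $U_i(c/m)$ at every stationary profile. We keep the notation of the proof of Theorem 5.

The hypotheses give $\sum_i\Pi_i\equiv c$, so $\Pi_i(s^*)=c/m$ by symmetry. At $s^*$ we have $\nabla_{s_j}\Pi_j=0$. The vectors $\nabla_{s_j}\Pi_i$, $i\ne j$, are equal and sum to zero. Hence $\nabla\Pi_i(s^*)=0$ for all $i$.

Let $Q_i$ be the Hessian of $\Pi_i$ at $s^*$, and write $Q_i[v]=Q_i(v,v)$. Then $\sum_iQ_i=0$.

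Take $y\in\mathbb R^m$ with $\sum_iy_i=0$, and put $\tau=\theta hy$ for small $\theta$. Then $s(\tau)=s^*+\theta\,y\otimes\xi+o(\theta)$ and $x_i=c/m+\theta y_i$. The guarantee for agent $i$ becomes
$$\Pi_i(s(\tau))-\frac cm\ge-\frac h2\theta^2y_i^2 .$$
Letting $\theta\to0$ and then $h\to0$ gives $Q_i[y\otimes\xi]\ge0$. These numbers sum to zero, so they all vanish.

Let $e_i$ be the $i$th unit vector of $\mathbb R^m$. By (15),
$$Q_i(e_i\otimes\xi,\ y\otimes\xi)=-y_i\,\xi^{\top}(D+O)\xi=0 .$$
Choosing $y=\mathbf 1-me_i$ and using $D\succ0$, we obtain
$$Q_i[\mathbf 1\otimes\xi]=m^2Q_i[e_i\otimes\xi]=-m^2\,\xi^{\top}D\xi<0$$
for every $i$. This contradicts $\sum_iQ_i=0$. ∎
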